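# How Large Must a Trigger Graph Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A *trigger graph* (TG) is an acyclic plan for materializing a knowledge base. Only bounded programs have a finite TG that works on all databases, but every Datalog program has one that works on all databases with at most $n$ constants. We ask how large it must be.

For the three rules of symmetric–transitive closure, the optimum is neither polynomial nor exponential. It is
$$(1+o(1))\,\frac{6^{1/4}}{4\pi}\,n^{-1/4}\exp\!\big(\pi\sqrt{2n/3}\big),$$
and no constant-free Datalog program for this closure does asymptotically better. For the same rules we prove a tight trade-off: at depth at most $\log_2n+\delta$, with $\delta\ge3$, the optimal size is $2^{\Theta(n/\delta+\sqrt n)}$. Finally, we classify the *symmetric path programs*, which propagate unary predicates reversibly along binary relations. Their optimal TGs have size $n^{O(1)}$, $2^{\Theta(\sqrt n)}$ or $2^{\Theta(n)}$, and the case can be decided in polynomial time.

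## 1 Introduction

**Motivation.** Tsamoura, Carral, Malizia and Urbani [1] proposed trigger graphs as an alternative to the chase. A node of a TG executes one rule, and each intensional body atom reads the facts of a single parent node. Intermediate results are never merged, which keeps the inputs of joins small and makes redundant nodes detectable.

They consider two kinds of TGs. An *instance-independent* TG can be computed once and reused after any update, but a finite one exists only for bounded programs. An *instance-dependent* TG exists for every Datalog program, but it is guaranteed to work on one database only.

**Problem.** We study what lies between these kinds. Suppose that the database is unknown but has at most $n$ constants. Let $\tau_P(n)$ be the least number of nodes in a TG for the program $P$ that works on all such databases. The function $\tau_P$ is bounded exactly when $P$ has a finite instance-independent TG. How fast does it grow otherwise?

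For transitive closure, one node per path length suffices. For the transitive closure of a union of two relations, each sequence of labels needs its own node, and $\tau_P$ is exponential. The answer is less evident when rules can traverse an edge in both directions, as the rules for `owl:sameAs` do.

**Our approach.** In the programs that we classify, a node computes a path query. A long path query can match many short paths by walking back and forth on them. The size of a TG is thus governed by a covering problem: how many words are needed to *fold onto* all short words, and how long must they be? We obtain lower bounds from invariants of folding. We obtain upper bounds from explicit covers, several of them built with a derivative operation from continuum theory [11].

**Contributions.** Our first result determines $\tau_P(n)$ for the standard symmetric–transitive closure program up to an additive $O(n)$. The main term counts certain unimodal sequences, and it is within a polynomial factor of the number of partitions of $n$. These sequences have been enumerated before [6, 7]. We show that they measure the cost of this query, and that a TG needs essentially one node for each.

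Our second result shows that small TGs for this program must be deep. The chase finishes in $\log_2n+O(1)$ rounds, but a TG of that depth has $2^{\Omega(n)}$ nodes. Size $2^{O(\sqrt n)}$ requires depth $\Omega(\sqrt n)$. We determine the whole trade-off up to constant factors in the exponent. It follows that the breadth-first construction of [1] is far from optimal on this program, even after minimization.

Our third result is a trichotomy for symmetric path programs. As an example, take the program that finds all records linked to a seed record through shared key values. Its optimal TGs have polynomial size for one or two keys, size $2^{\Theta(\sqrt n)}$ for three keys, and exponential size for four or more.

**Summary.** We prove the following.

- (*Asymptotics*) The optimal TG size for symmetric–transitive closure, with a lower bound valid for every constant-free Datalog program computing it (Theorem 1).
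- (*Trade-off*) Matching bounds on size versus depth for the standard program (Theorem 2).
- (*Classification*) A trichotomy for symmetric path programs, decidable in polynomial time (Theorem 3).

The proofs are in the appendix.

## 2 Motivating Example

Let $P_{st}$ consist of the rules
$$
\begin{aligned}
e(X,Y)&\to S(X,Y) &&(r_1)\\
S(X,Y)&\to S(Y,X) &&(r_2)\\
S(X,Y)\wedge S(Y,Z)&\to S(X,Z). &&(r_3)
\end{aligned}
$$
Write $e$ for a forward step along an edge and $\bar e$ for a backward step. Each node of a TG for $P_{st}$ finds the pairs of constants joined by a walk that spells one particular word. An $r_1$-node has the word $e$, an $r_2$-node inverts its parent's word, and an $r_3$-node concatenates its parents' words.

Without $r_2$, the words $e,e^2,\dots,e^n$ suffice. With $r_2$, the database may be a path whose edges are oriented in any of $2^{n-1}$ ways. However, one node can serve several orientations.

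**Example 1.** Consider the paths $e\bar eee$ and $ee\bar ee$, each on the constants $0,\dots,4$. Neither path query is contained in the other. Yet the word $e\bar eee\bar ee$ leads from $0$ to $4$ in both. It follows $0,1,2,3,4,3,4$ in the first path and $0,1,0,1,2,3,4$ in the second.

Such sharing has limits. Think of $e$ as a step up and of $\bar e$ as a step down.

**Example 2.** On the path $e\bar e\bar ee$, every walk between the endpoints reaches height $1$ before height $-1$. On the path $\bar eee\bar e$, the order is reversed. No node serves both paths.

Theorem 1 rests on the fact that this obstruction, read from either end of the path, is the only one. The sharing in Example 1 also has a price, since it needs a longer word, and long words need deep nodes. Theorem 2 quantifies this price.

## 3 Preliminaries

**Programs and graphs.** A *program* is a finite set of Datalog rules without constants. A *base instance* $B$ is a finite set of extensional facts. We write $\mathrm{Ch}(P,B)$ for the least model and $\mathrm{Ch}^k(P,B)$ for the facts present after $k$ breadth-first rounds.

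An *execution graph* (EG) $G$ for $P$ is a finite acyclic graph whose nodes are labelled with rules of $P$. For each intensional body atom of its rule, a node has one parent, whose head has the predicate of that atom. The set $x(B)$ of a node $x$ is obtained by executing its rule. Intensional atoms are matched in the sets of the corresponding parents, and extensional atoms in $B$. We put $G(B)=B\cup\bigcup_xx(B)$. Unlike [1], we allow both kinds of atoms in one body; separating them costs one copying node per extensional predicate.

The *size* of $G$ is its number of nodes. Its *depth* is the largest number of nodes on a directed path. Unfolding the rules of a node $x$ and its ancestors gives a conjunctive query (CQ) that defines $x(B)$ on every $B$, called the EG-rewriting in [1]. For fixed $P$ and depth $d$, it has $2^{O(d)}$ atoms.

**Definition 1.** An EG $G$ is an *$n$-TG* for $P$ if $G(B)=\mathrm{Ch}(P,B)$ for every base instance $B$ with at most $n$ constants. The least size of an $n$-TG is $\tau_P(n)$.

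Up to isomorphism there are finitely many such instances, so $\tau_P(n)$ is finite. There are also finitely many EGs of each size. Hence $\tau_P$ is bounded if and only if a single EG works on all instances.

**Words.** A binary extensional predicate $r$ gives two *letters*, $r$ and $\bar r$, for forward and backward steps. The *inverse* $\bar u$ of a word $u$ reverses it and exchanges each $r$ with $\bar r$. The instance $B_v$ is the path on the constants $0,\dots,|v|$ that spells $v$.

A word $u$ *folds onto* $v$, written $u\to v$, if $B_v$ has a walk from $0$ to $|v|$ that spells $u$ [2]. In that case, any two constants joined by a $v$-walk in any instance are also joined by a $u$-walk. Folding is transitive and is preserved by concatenation and inversion.

**Tracks.** It is often easier to label vertices than edges. A *track* of length $m$ is a sequence $v=v_0\dots v_m$ of *colours* in which consecutive colours differ. For tracks, $u\to v$ means that there is a map $f$ from the positions of $u$ to those of $v$ with
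$$f(0)=0,\qquad f(|u|)=|v|,\qquad |f(i+1)-f(i)|=1,\qquad u_i=v_{f(i)}.$$

To turn words into tracks, assign distinct nonzero elements of an abelian group to the letters, with opposite values for $r$ and $\bar r$. The track of a word is its sequence of partial sums, starting from $0$. The two notions of folding then agree. For words over $\{e,\bar e\}$ we use $\pm1\in\mathbb Z$ and call the colours *heights*. An integer track with steps $\pm1$ is a *profile*.

A set $U$ *covers* a set $V$ if each $v\in V$ has some $u\in U$ with $u\to v$. Two words or tracks are *incompatible* if nothing folds onto both. Stopping a folding when it first reaches a given position yields the *prefix property*: if $u\to v$, then for each prefix of $v$, some prefix of $u$ folds onto it.

## 4 TGs for Symmetric–Transitive Closure

A *closure program* is a program in which a predicate $S$ is the symmetric–transitive closure of $e$ on every base instance. It may use auxiliary predicates of any arity. A *run* of a word over $\{e,\bar e\}$ is a maximal factor consisting of equal letters.

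**Definition 2.** A nonempty word with run lengths $\ell_1,\dots,\ell_t$ is *reduced* if no $i$ with $1<i<t$ satisfies $\ell_{i-1}\ge\ell_i\le\ell_{i+1}$. We write $N(m)$ for the number of reduced words of length at most $m$.

Equivalently, the run lengths strictly increase and then strictly decrease, except that the maximum may occur twice in a row.

**Theorem 1.** *Let $n\ge3$.*

1. *Every closure program $P$ satisfies $\tau_P(n)\ge N(n-1)$.*
2. *The smallest union of constant-free CQs that computes the symmetric–transitive closure on all instances with at most $n$ constants has exactly $N(n-1)$ disjuncts.*
3. *We have*
$$\tau_{P_{st}}(n)=N(n-1)+O(n)\ \sim\ \frac{6^{1/4}}{4\pi}\,n^{-1/4}\exp\!\big(\pi\sqrt{2n/3}\big).$$

For the lower bound, we first pass from nodes to words.

**Lemma 1.** *Let $G$ be an $n$-TG of depth $d$ for a fixed closure program. The nonempty words over $\{e,\bar e\}$ of length less than $n$ have a cover with at most one word per node of $G$. The words of this cover have length $2^{O(d)}$, and length at most $2^d$ if the program is $P_{st}$.*

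The next lemma generalizes Example 2.

**Lemma 2.** *Distinct reduced words are incompatible.*

For the upper bound, call a word an *upward $h$-crossing* if its heights go from $0$ to $h$ without leaving $[0,h]$. Its inverse is a *downward $h$-crossing*.

**Lemma 3.** *Every nonempty word $v$ arises from a reduced word of length at most $|v|$ by replacing each run $e^h$ with an upward $h$-crossing and each run $\bar e^h$ with a downward one.*

It remains to find one word, computable with few nodes, that serves all crossings of a given height. Fix $n$, and let $m_h$ be the least power of two that is at least $n/h$. Let $U_0$ be the empty word, and for $1\le h<n$ put
$$K_h=U_{h-1}\,\bar U_{h-1}\,e\,U_{h-1},\qquad U_h=(K_h\bar K_h)^{m_h}K_h .$$

**Lemma 4.** *The word $U_h$ folds onto every upward $h$-crossing of length at most $n$.*

Although these words are very long, $O(n)$ nodes compute all of them. Each reduced word then costs at most one further node.

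### 4.1 Property hierarchies

Theorem 1 settles the difficult case of a classification of sub-property, inverse, symmetry and transitivity axioms. A *property program* has rules of the forms
$$r(X,Y)\to R(X,Y),\qquad R(X,Y)\to R'(X,Y),\qquad R(X,Y)\to R'(Y,X),$$
together with transitivity rules for some intensional predicates. As in Section 2, each node has a word. Let $\Lambda(R)$ be the set of single letters that are the word of an $R$-node in some EG.

**Corollary 1.** *For a property program $P$, the first applicable row below gives $\tau_P(n)$. Here $T$ ranges over the predicates that have a transitivity rule.*

| Condition | $\tau_P(n)$ |
|---|---|
| some $\Lambda(T)$ has letters of two different relations | $2^{\Theta(n)}$ |
| some $\Lambda(T)$ has the form $\{r,\bar r\}$ | $\Theta\big(n^{-1/4}\exp(\pi\sqrt{2n/3})\big)$ |
| some $\Lambda(T)$ is nonempty | $\Theta(n)$ |
| otherwise | $O(1)$ |

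## 5 Trading Depth for Size

The TG constructed for Theorem 1 has depth $\Theta(n)$, while the chase needs only logarithmically many rounds. We now determine the cost of limiting the depth.

**Theorem 2.** *For all integers $n\ge3$ and $\delta\ge3$, the least size of an $n$-TG for $P_{st}$ of depth at most $\log_2n+\delta$ is*
$$2^{\Theta(n/\delta+\sqrt n)},$$
*with absolute implied constants. For each fixed closure program, every $n$-TG of depth $d$ has size $2^{\Omega(n/d+\sqrt n)}$.*

The lower bound combines Lemma 2 with the prefix property. A short word has few prefixes, so it can fold onto few words that begin with different reduced words. We apply this observation independently in many ranges of heights.

**Corollary 2.** *Let $k\ge4$, and let $G$ be an EG for $P_{st}$ of depth at most $k$ such that $G(B)\supseteq\mathrm{Ch}^k(P_{st},B)$ for all $B$. Then $G$ has size $2^{\Omega(2^k)}$.*

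This applies to the graphs $G^k$ of [1], with or without their minimization $\mathsf{minDatalog}$. On a directed path with $n$ constants, their procedure $\mathsf{TGmat}$ runs for more than $\log_2(n-1)$ rounds and therefore builds $2^{\Omega(n)}$ nodes. This is a statement about the procedure as written, which retains nodes that are empty on the input. Their engine handles symmetric and transitive rules separately.

The upper bound in Theorem 2 needs a cover whose words are both few and short, so the words $U_h$ will not do. We use Minc's derivative [11].

**Definition 3.** Let $v$ be a track of positive length. A *block* of $v$ is a maximal stretch of consecutive edges that join the same unordered pair of colours. The *derivative* $v'$ is the track that lists these pairs, one for each block.

For example, the derivative of $0,1,0,1,2,1,0$ is $\{0,1\},\{1,2\},\{0,1\}$. Foldings can be moved in both directions between tracks and their derivatives.

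**Lemma 5.** *Let $v$ be a track of positive length.*

1. *If $u\to v$, then $u'\to v'$.*
2. *Suppose that $w\to v'$ and that every block of $v$ has at most $d+2$ edges, where $d\ge0$. Then there is a track $u\to v$ with $u'=w$ whose blocks have $d+1$ or $d+2$ edges. It depends only on $w$, $d$ and the first and last colours of $v$.*

To cover a word, we differentiate it until one point remains, and then climb back using part 2. The number of runs at each level defines a partition of the word's length. The climb depends on little more than this partition, and the partition also controls the length of the result.

**Lemma 6.** *There is a constant $C\ge1$ such that, for every $m\ge1$, the nonempty words over $\{e,\bar e\}$ of length at most $m$ are covered by at most $2^{C\sqrt m}$ words, each of length at most $2^{C\sqrt m}$.*

## 6 TGs for Symmetric Path Programs

We now consider a fragment of symmetric Datalog [3] in which rules may interact through arbitrarily many predicates.

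**Definition 4.** A *symmetric path program* consists of one start rule $s(X)\to A_0(X)$ and any number of pairs of rules
$$A(X)\wedge r(X,Y)\to A'(Y),\qquad A'(Y)\wedge r(X,Y)\to A(X).$$
Here $s$ and $r$ are extensional, and $A$ and $A'$ are intensional and possibly equal.

**Theorem 3.** *For every symmetric path program $P$, the function $\tau_P(n)$ is $n^{O(1)}$, $2^{\Theta(\sqrt n)}$ or $2^{\Theta(n)}$. Algorithm 1 decides which case holds in time polynomial in the size of $P$.*

### 6.1 From programs to coloured graphs

A *coloured graph* is a finite, connected, simple undirected graph with a proper vertex colouring. The colours along a walk form a track.

Let $r_1,\dots,r_k$ be the binary predicates of $P$, and give the letter $r_i$ the value $i\in\mathbb Z_{2k+1}$. Form a graph with a vertex $(A,c)$ of colour $c$ for each intensional predicate $A$ and each $c\in\mathbb Z_{2k+1}$. A pair of rules with predicates $A,r_i,A'$ joins $(A,c)$ to $(A',c+i)$ for every $c$. Let $H_P$ be the component of $(A_0,0)$.

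For a coloured graph $H$ we define two quantities.

- $\mathrm{cov}_H(n)$ is the least value of $\sum_{u\in U}(|u|+1)$ over the sets $U$ that cover the tracks of all walks of length at most $n$.
- $\mathrm{inc}_H(n)$ is the largest $t$ such that every vertex starts $t$ walks of length at most $n$ with pairwise incompatible tracks.

**Lemma 7.** *If $P$ has $q$ intensional predicates, then*
$$\mathrm{inc}_{H_P}(n-1)\le\tau_P(n)\le q\cdot\mathrm{cov}_{H_P}(qn).$$

Trivially $\mathrm{cov}_H(n)\le2^{O(n)}$. We call $H$

- *polynomial* if $\mathrm{cov}_H(n)\le n^{O(1)}$;
- *intermediate* if $\mathrm{cov}_H(n)\le2^{O(\sqrt n)}$ and $\mathrm{inc}_H(n)\ge2^{\Omega(\sqrt n)}$;
- *exponential* if $\mathrm{inc}_H(n)\ge2^{\Omega(n)}$.

By Lemma 7, it suffices to show that every coloured graph has one of these three types.

### 6.2 Deciding the type

A *Kempe chain* of $H$ is a component, with at least one edge, of a subgraph induced by two colours. If $H$ has an edge, its *derivative* $H'$ has the Kempe chains as vertices. Each chain is coloured by its pair of colours, and two chains are adjacent if they share a vertex. Distinct chains with the same pair are disjoint, so $H'$ is again a coloured graph.

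**Lemma 8.** *If $H'$ has one of the three types, then $H$ has the same type.*

Let $Z$ be a cycle $z_0\dots z_{p-1}$ in $H$. For $i\in\mathbb Z$, let $\gamma(i)$ be the colour of $z_{i\bmod p}$. We call $Z$ *straight* if $\gamma(i-1)\ne\gamma(i+1)$ for all $i$. We say that $H$ is *aligned* with a straight cycle $Z$ if every walk from $z_0$ has the track $\gamma\circ g$ for some profile $g$ starting at $0$.

**Lemma 9.** *Let $Z$ be a straight cycle in $H$. If $H$ is aligned with $Z$, then $H$ is intermediate. Otherwise $H$ is exponential. Alignment can be tested in polynomial time.*

Repeated differentiation may enlarge a graph. However, as long as no straight cycle has appeared, it strictly decreases the number of edges. This gives the following procedure.

**Algorithm 1.** Set $H:=H_P$ and repeat these steps.

1. If $H$ has no edge, return *polynomial*.
2. If some vertex has neighbours of three different colours, take three Kempe chains through it. They form a straight triangle $Z$ in $H'$. Return *intermediate* if $H'$ is aligned with $Z$, and *exponential* otherwise.
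3. If $H$ is itself a straight cycle, return *intermediate*.
4. Set $H:=H'$.

**Example 3.** Let $r_i(X,Y)$ say that record $X$ has value $Y$ for key $i$. Together with the start rule, the rules
$$A_0(X)\wedge r_i(X,Y)\to A_i(Y),\qquad A_i(Y)\wedge r_i(X,Y)\to A_0(X)\qquad(1\le i\le k)$$
find the records linked to a seed by shared values. The graph $H_P$ is a star with $k$ differently coloured leaves, and $H_P'$ is a complete graph on $k$ vertices.

For $k\le2$, differentiation ends in a single vertex, so $\tau_P$ is polynomial. For $k=3$, the derivative is a straight triangle, so $\tau_P(n)=2^{\Theta(\sqrt n)}$. For $k\ge4$, the derivative is aligned with none of its triangles, so $\tau_P(n)=2^{\Theta(n)}$.

## 7 Related Work

Tsamoura et al. [1] study the existence and minimization of TGs. We are not aware of earlier bounds on TGs for all databases of a given size. The analogous question has been studied for provenance circuits; see Fan, Koutris and Roy [4]. Those circuits can merge alternative derivations, and over absorptive semirings they have polynomial size for every program. Our lower bounds measure the cost of never merging.

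Folding is the basis of containment tests for two-way path queries [2]. Normal forms under the related contraction $x\bar xx\mapsto x$ were found by Aslam and Rivest for walks on undirected paths [5], and by Polák for free regular $*$-semigroups [8]. Currie and Rampersad [6] enumerated the run sequences of Definition 2 using asymptotics of Rhoades [9].

The closest earlier result is due to Nyberg-Brodda [7], who deduced that the free regular $*$-monoid on one generator has intermediate growth. The growth function of that monoid is $N(m)+1$. Lemmas 2 and 3 are versions of its normal form theorem, and our estimate of $N$ is a small refinement of [6]. These works count equivalence classes. A TG must also compute, within a budget of nodes and depth, words that fold onto all short members of each class. That is the subject of Lemmas 4 and 6 and of Theorem 2. Theorem 3 then passes from one generator to the walks in an arbitrary finite labelled graph.

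That crossings of equal height have a common unfolding is the mountain-climbing lemma for oriented paths [10, Lemma 2.36]. Kazda [13] uses it to define undirected reachability in layered instances by a CQ. Our recursion for $U_h$ follows the pattern of the crooked maps used to construct the pseudo-arc.

The derivative of tracks and graphs is due to Minc [11]. Skopenkov [12] analysed its iteration on cycles, and our termination argument extends his edge count. When all colours are distinct, the derivative is the line graph, and our three types parallel the classification of iterated line graphs by van Rooij and Wilf [14]. The invariant behind Lemma 9 is an ordered version of the Munn tree [15]. The partition behind Lemma 6 is analogous to the Young diagram obtained by repeated elimination in box–ball systems [16].

## 8 Conclusion

A bound on the number of constants gives every Datalog program a reusable TG. For the standard symmetric–transitive closure program, we determined its optimal size asymptotically and its dependence on depth. For property programs and symmetric path programs, we showed that $2^{\Theta(\sqrt n)}$ is the only rate between polynomial and exponential. We leave open whether the trichotomy extends to path programs that use both edge directions without symmetric pairs of rules.

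## References

[1] E. Tsamoura, D. Carral, E. Malizia, J. Urbani. Materializing knowledge bases via trigger graphs. *PVLDB* 14(6), 2021. Technical report: arXiv:2102.02753.

[2] D. Calvanese, G. De Giacomo, M. Lenzerini, M. Y. Vardi. Reasoning on regular path queries. *SIGMOD Record* 32(4), 2003.

[3] L. Egri, B. Larose, P. Tesson. Symmetric Datalog and constraint satisfaction problems in logspace. *LICS*, 2007.

[4] A. Z. Fan, P. Koutris, S. Roy. Circuits and formulas for Datalog over semirings. *Proc. ACM Manag. Data* 3(2), 2025.

[5] J. A. Aslam, R. L. Rivest. Inferring graphs from walks. *COLT*, 1990.

[6] J. Currie, N. Rampersad. Binary words avoiding $xx^Rx$ and strongly unimodal sequences. arXiv:1508.02964, 2015.

[7] C.-F. Nyberg-Brodda. On the growth and integral (co)homology of free regular star-monoids. arXiv:2408.05986, 2024.

[8] L. Polák. A solution of the word problem for free $*$-regular semigroups. *J. Pure Appl. Algebra*, 2001.

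[9] R. Rhoades. Asymptotics for the number of strongly unimodal sequences. *Int. Math. Res. Not.* 2014(3), 700–719.

[10] P. Hell, J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.

[11] P. Minc. On simplicial maps and chainable continua. *Topology Appl.* 57, 1994.

[12] M. Skopenkov. On approximability by embeddings of cycles in the plane. arXiv:0808.1187.

[13] A. Kazda. $n$-permutability and linear Datalog implies symmetric Datalog. arXiv:1508.05766.

[14] A. C. M. van Rooij, H. S. Wilf. The interchange graph of a finite graph. *Acta Math. Acad. Sci. Hungar.* 16, 1965.

[15] W. D. Munn. Free inverse semigroups. *Proc. London Math. Soc.* 29, 1974.

[16] D. Yoshihara, F. Yura, T. Tokihiro. Fundamental cycle of a periodic box–ball system. *J. Phys. A* 36, 2003.

## Appendix A: Proofs for Results in Section 4

**Proof of Lemma 1.** Consider a node that derives $S(0,|v|)$ on $B_v$ for some nonempty word $v$. Its CQ has only $e$-atoms and has two distinct answer variables. These variables are connected in the body. Otherwise the CQ would return the incorrect answer $(c,c')$ on $\{e(c,c),e(c',c')\}$.

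Assign to the node the word $u$ of a simple path from the first answer variable to the second. Whenever the node derives $S(0,|w|)$ on some $B_w$, restricting the match to this path gives $u\to w$. For $0<|w|<n$, some node must derive this fact, so the assigned words form a cover. The length of $u$ is at most the number of atoms in the CQ. This is $2^{O(d)}$ in general and at most $2^d$ for $P_{st}$. ∎

**Proof of Lemma 2.** A folding of $u$ onto $v$ preserves heights, and it first reaches the positions of $v$ in increasing order. Hence $u$ and $v$ discover the same heights in the same order. The same holds for $\bar u$ and $\bar v$. It therefore suffices to recover a reduced word $v$ from these two orders.

The runs of $v$ up to its first longest run strictly increase in length. Each therefore ends at a new extreme height, and these extremes alternate in sign. Later runs discover no new height. So the order for $v$ determines the lengths and directions of all runs up to the first longest one. Likewise, the order for $\bar v$ determines all runs from the last longest one onwards.

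The first and last longest runs are either the same run or adjacent runs. They are the same exactly when their directions agree. This determines $v$. ∎

**Proof of Lemma 3.** Start from the factorization of $v$ into runs, which are crossings of alternating directions. Suppose that three consecutive factors have heights $a\ge b\le c$, and by symmetry that the first goes upward. Measured from its start, the three factors stay in
$$[0,a],\qquad[a-b,a],\qquad[a-b,a-b+c].$$
Their product is thus an upward $(a-b+c)$-crossing. Merge them and repeat. When no merge is possible, the heights and directions of the factors are those of the runs of a reduced word. The heights sum to at most $|v|$. ∎

**Proof of Lemma 4.** We use induction on $h$. The only $0$-crossing is the empty word. Let $h\ge1$, and call an upward $h$-crossing *simple* if it never returns to height $0$ after reaching height $h$.

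Let $v$ be simple, with $|v|\le n$. Let $p$ be its last position of height $0$ and $q$ its first position of height $h$, so that $p<q$. The factors on the intervals $[0,q-1]$, $[p,q-1]$ and $[p+1,|v|]$ are upward $(h-1)$-crossings. By induction, a walk in $B_v$ can go

- from $0$ to $q-1$ spelling $U_{h-1}$,
- back to $p$ spelling $\bar U_{h-1}$,
- to $p+1$ spelling $e$, and
- on to $|v|$ spelling $U_{h-1}$.

Hence $K_h\to v$.

Now let $v$ be any upward $h$-crossing of length at most $n$. If it is not simple, cut it at its first visit to height $h$ and at the next visit to height $0$, and repeat on the remainder. This gives $v=w_1\bar w_2w_3\cdots\bar w_{2t}w_{2t+1}$ with every $w_i$ simple. Each $w_i$ has length at least $h$, so $t\le m_h$. Since $K_h\bar K_hK_h\to K_h$, we obtain
$$U_h\to(K_h\bar K_h)^tK_h\to v.\qquad∎$$

**Proof of Theorem 1.** *Lower bounds.* Part 1 follows from Lemmas 1 and 2. The proof of Lemma 1 also applies to the disjuncts of a union of CQs, because it uses correctness only on instances with at most $n$ constants. This gives the lower bound in part 2.

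*Upper bounds.* For a reduced word $w$ of length less than $n$, obtain $U(w)$ by replacing each run $e^h$ with $U_h$ and each run $\bar e^h$ with $\bar U_h$. By Lemmas 3 and 4, these $N(n-1)$ words cover all nonempty words of length less than $n$.

On an instance with at most $n$ constants, each fact $S(c,c')$ has a witnessing walk of length less than $n$. Indeed, a simple path works if $c\ne c'$, and a walk of length two works if $c=c'$. The path queries $U(w)$ therefore compute the closure, which proves part 2.

Given nodes for $U_{h-1}$ and $\bar U_{h-1}$, repeated squaring yields nodes for $U_h$ and $\bar U_h$ at a cost of $O(1)+\log_2m_h$ nodes. No node is needed for the empty word, since $K_1=e$. The total cost is
$$\sum_{h<n}\big(O(1)+\log_2(2n/h)\big)=O(n).$$
Deleting the last run of a reduced word with at least two runs leaves a reduced word. So each remaining $U(w)$ needs one $r_3$-node. Thus $\tau_{P_{st}}(n)\le N(n-1)+O(n)$.

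*Asymptotics.* Let $q(m)$ be the coefficient of $x^m$ in $\prod_{j\ge1}(1+x^j)^2$. It counts the pairs $(\lambda,\mu)$ of partitions into distinct parts with total weight $m$. We use the known estimate ([9]; see [6, Section 2])
$$q(m)\sim\frac{\exp(\pi\sqrt{2m/3})}{4\cdot6^{1/4}\,m^{3/4}}.$$
By the Stolz–Cesàro theorem, $Q(n)=\sum_{m=1}^nq(m)$ satisfies $Q(n)\sim q(n)\sqrt{6n}/\pi$, which is the expression in the theorem. In particular, $Q(n+J)\sim Q(n)$ for every fixed $J$.

List $\lambda$ in increasing order and then $\mu$ in decreasing order. This produces the run sequences of reduced words. A sequence with a unique maximum is produced twice, and one with a repeated maximum once. Each sequence belongs to two words. Hence $N(n)=Q(n)+D(n)$, where $D(n)$ counts the pairs of nonempty partitions into distinct parts with equal largest parts and total weight at most $n$.

Adding $j\in\{0,\dots,J\}$ to the largest part of $\lambda$ gives $J+1$ injections with disjoint images. So $(J+1)D(n)\le Q(n+J)$. As $J$ is arbitrary, $D(n)=o(Q(n))$. Therefore $N(n-1)\sim Q(n)$. ∎

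**Proof of Corollary 1.** By induction on depth, every letter in the word of an $R$-node belongs to $\Lambda(R)$. For a transitive predicate $T$, the possible words of $T$-nodes are therefore exactly the nonempty words over $\Lambda(T)$.

*Upper bounds.* Every derived fact arises from a base fact, or from a fact of a transitive predicate, through a chain of single-atom rules. Such a chain need not repeat a fact, so its length is bounded in terms of $P$. Attaching all these chains to all nodes changes the size by a constant factor. It thus suffices to compute each transitive predicate $T$.

A shortest nonempty walk over $\Lambda(T)$ between two constants has length at most $n$. Using all words up to that length gives the bound $2^{O(n)}$, and the bound $O(n)$ when $|\Lambda(T)|=1$. If $\Lambda(T)$ is empty, then so is $T$. If $\Lambda(T)=\{r,\bar r\}$, use the construction of Theorem 1. No symmetry rule is needed, since the inverse of each auxiliary word can be built by concatenation alongside it.

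*Lower bounds.* The words of the $T$-nodes must cover all nonempty words over $\Lambda(T)$ of length less than $n$. Lemma 2 gives the second row. Folding preserves the value of a word in the free group. Hence distinct words over one letter, or over two letters of different relations, are incompatible. This gives the first and third rows. ∎

## Appendix B: Proofs for Results in Section 5

**Proof of Lemma 5.** For part 1, a folding maps consecutive edges to equal or adjacent edges and preserves their pairs of colours. It therefore maps each block of $u$ into a block of $v$, and consecutive blocks into distinct adjacent blocks. The first and last blocks go to the first and last blocks. This is a folding of $u'$ onto $v'$.

For part 2, let $f$ fold $w=w_0\dots w_t$ onto $v'$, and number the blocks of $v$ from $0$. Put $p_0=0$ and $p_{t+1}=|v|$. For $1\le i\le t$, let $p_i$ be the position shared by the blocks $f(i-1)$ and $f(i)$. Its colour is the unique element of $w_{i-1}\cap w_i$.

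Both $p_i$ and $p_{i+1}$ lie in block $f(i)$. Their distance is at most $d+2$, and it is even exactly when their colours agree. Let $b_i\in\{d+1,d+2\}$ have the parity of this distance. Then $b_i$ is at least the distance, so the block contains a walk of length $b_i$ from $p_i$ to $p_{i+1}$.

Let $u$ be the track of the concatenation of these walks. Then $u\to v$ and $u'=w$. The colours of the $p_i$, the numbers $b_i$, and hence $u$ depend only on the stated data. ∎

**Proof of Lemma 6.** Identify the pair $\{h,h+1\}$ with $h$, so that the derivative of a profile is a profile. Let $\rho(v)$ be the number of runs of $v$, with $\rho(v)=0$ if $|v|=0$.

*One derivative.* Let a profile $v$ of positive length have blocks with $b_1,\dots,b_t$ edges. It changes direction at each interior position of a block, and at no junction between blocks. Hence
$$\rho(v)=1+\sum_i(b_i-1)=|v|-|v'|.\tag{1}$$
A block other than the first and last gives a change of direction in $v'$ exactly when its length is even. If there are $\eta$ such even blocks, then $\rho(v')\le1+\eta$, with equality when $|v'|\ge1$. Put $d=\rho(v)-\rho(v')$. Comparing with (1) gives three facts.

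- **(a)** We have $d\ge0$, and every block has at most $d+2$ edges.
- **(b)** If $d=0$, then $|v'|\ge1$ and $b_1=b_t=1$. So $v$ and $v'$ have the same first direction and the same last direction.
- **(c)** If all blocks have at most two edges and $|v'|\ge1$, then $\rho(v)\le\rho(v')+2$.

*The cover.* Let $1\le|v|\le m$. Put $v^1=v$ and $v^{j+1}=(v^j)'$, stopping when $|v^{k+1}|=0$. Let $d_j=\rho(v^j)-\rho(v^{j+1})$. By (1),
$$\sum_{j=1}^kj\,d_j=\sum_{j=1}^k\rho(v^j)=|v|\le m.\tag{2}$$
Let $j_1<\dots<j_r=k$ be the indices with $d_j>0$. By (2), $r\le\sqrt{2m}$.

The *signature* of $v$ consists of the sequence $(d_j)$ and the first and last directions of $v^{j_1},\dots,v^{j_r}$. By (2), the sequence $(d_j)$ encodes a partition of a number that is at most $m$. There are $2^{O(\sqrt m)}$ such partitions and at most $4^r$ choices of directions. So there are $2^{O(\sqrt m)}$ signatures.

Put $u^{k+1}=v^{k+1}$. For $j=k,\dots,1$, apply Lemma 5(2) to $u^{j+1}\to v^{j+1}$ with parameter $d_j$, as (a) permits. This gives a profile $u^j\to v^j$.

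By (b), the signature determines the first and last directions of every $v^j$. These directions and the endpoints of $v^{j+1}$ determine the endpoints of $v^j$. So the signature determines $u^1$ up to translation, and thus determines it as a word. These words form a cover with $2^{O(\sqrt m)}$ members.

*Lengths.* A step with $d_j>0$ gives
$$|u^j|\le(d_j+2)(|u^{j+1}|+1)\le6d_j\max(1,|u^{j+1}|).$$
Put $j_0=0$ and $g_i=j_i-j_{i-1}$. Step $j_i$ is followed by $g_i-1$ steps with parameter $0$, which produce blocks with at most two edges. Let $L=|u^{j_i}|\ge1$. By (c), the result of the $s$-th of these steps has at most $L+2s$ runs. By (1), that step adds at most $L+2s$ to the length. The length after all of them is at most $g_iL+g_i(g_i-1)\le g_i^2L$. Therefore
$$|u^1|\le\prod_{i=1}^r6\,d_{j_i}\,g_i^2.$$

If positive numbers $x_1,\dots,x_r$ satisfy $\sum_i i\,x_i\le m$, then the AM–GM inequality gives
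$$\prod_ix_i\le\frac{(m/r)^r}{r!}\le\Big(\frac{(\sqrt m)^r}{r!}\Big)^2\le\exp(2\sqrt m).$$
By (2), we have $\sum_i i\,d_{j_i}\le m$ and $\sum_i(r+1-i)g_i=\sum_ij_i\le m$. Applying the inequality to both sequences yields $|u^1|\le6^{\sqrt{2m}}\exp(6\sqrt m)$. ∎

**Proof of Theorem 2.** *Upper bound.* Given nodes for $e$ and $\bar e$, a balanced tree of $\ell-1$ further nodes computes any word of length $\ell$. The depth is at most $\log_2\ell+3$. So it suffices to cover the nonempty words of length less than $n$ by words of length at most $n2^{\delta-3}$ whose total length is $2^{O(n/\delta+\sqrt n)}$.

Let $C$ be the constant of Lemma 6. If $\delta<C+3$, take all words of length less than $n$. Otherwise put
$$m=\min\big(n,\lfloor(\delta-3)/C\rfloor^2\big).$$
Each word of length less than $n$ splits into at most $\lceil n/m\rceil$ pieces of length at most $m$. It is therefore covered by a product of that many words from Lemma 6. Each such product has length at most $n2^{C\sqrt m}\le n2^{\delta-3}$, and there are at most $n2^{2Cn/\sqrt m}$ products. Since $m\le n$ and $n/\sqrt m=O(n/\delta+\sqrt n)$, the total length is as required.

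*Lower bound.* Let $\delta\ge3$ be an integer. Let $U$ cover the nonempty words of length less than $n$, and suppose that its words have length at most $n2^\delta$. We show that
$$|U|\ge2^{\Omega(n/\delta+\sqrt n)}.$$
By Lemma 1, this implies both lower bounds of the theorem. For a general closure program, we take $\delta$ to be a suitable constant multiple of $d$.

Lemma 2 gives $|U|\ge N(n-1)=2^{\Omega(\sqrt n)}$. Put $k=10\delta$. If $n\le k^2$, then $n/\delta\le10\sqrt n$ and we are done. Otherwise let
$$m=\lfloor(n-1)/k^2\rfloor\ge n/(2k^2),\qquad h=k+2.$$

For $I\subseteq\{1,\dots,k\}$, let $s_I$ be the reduced word whose first run is $e^{k+1}$ and whose further run lengths are the elements of $I$ in decreasing order. After its start, it stays at heights in $[1,k+1]$. Extend it by letters $e$ until it reaches height $h$, and call the result $g_I$. Then
$$|g_I|\le2(k+1)+k(k+1)/2\le k^2.$$
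So for each of the $2^{km}$ tuples $(I_1,\dots,I_m)$, some word of $U$ folds onto $g_{I_1}\cdots g_{I_m}$. We say that this word *serves* the tuple.

Fix a word $u\in U$ that serves some tuple. Let $u_i$ be the factor of $u$ that ends at the first visit to height $ih$ and starts at the last earlier visit to height $(i-1)h$. These $m$ factors do not overlap, and they depend only on $u$.

Suppose that $u$ serves $(I_1,\dots,I_m)$. In $g_{I_1}\cdots g_{I_m}$, each of the heights $0,h,\dots,mh$ occurs once. The positions with heights in $[(i-1)h,ih]$ are exactly those of the factor $g_{I_i}$. Hence $u_i\to g_{I_i}$. By the prefix property, some nonempty prefix of $u_i$ folds onto $s_{I_i}$. By Lemma 2, this prefix determines $I_i$.

The number of tuples served by $u$ is therefore at most
$$\prod_{i=1}^m|u_i|\le\Big(\frac{n2^\delta}{m}\Big)^m\le\big(2^{\delta+1}k^2\big)^m\le2^{km/2}.$$
The last step uses $100\delta^2\le2^{4\delta-1}$, which holds for $\delta\ge3$. It follows that $|U|\ge2^{km/2}\ge2^{n/(40\delta)}$. ∎

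**Proof of Corollary 2.** After $k$ rounds, the chase has joined the endpoints of every nonempty walk of length at most $n=2^{k-2}$. So $G$ is an $n$-TG of depth at most $\log_2n+2$. Apply Theorem 2 with $\delta=3$. ∎

## Appendix C: Proofs for Results in Section 6

**Proof of Lemma 7.** A sequence of rules leading from $A_0$ to a predicate $A$ spells a word. The tracks of these words are exactly the tracks of the walks in $H_P$ from $(A_0,0)$. Each node of an EG determines one such sequence. It derives $A(c)$ exactly when a walk spelling its word leads to $c$ from a constant in $s$.

For the lower bound, let $v$ be such a word with $|v|<n$. On $B_v\cup\{s(0)\}$, the program derives an intensional fact about the constant $|v|$. The word of any node deriving it folds onto $v$. So incompatible words need different nodes.

For the upper bound, take an optimal cover for length $qn$. Keep its tracks that start with colour $0$, and read them as words. Create a node $(x,A)$ for every prefix $x$ of one of these words and every $A$ such that some rule sequence from $A_0$ to $A$ spells $x$. For the empty prefix, use the start rule. Otherwise use the last rule of one such sequence, and take the node of the preceding prefix and predicate as parent. This EG has at most $q\cdot\mathrm{cov}_{H_P}(qn)$ nodes.

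Let $A(c)$ be derivable on an instance with at most $n$ constants. A shortest derivation repeats no fact, so it spells a word $v$ with $|v|<qn$. Some word $u$ of the cover folds onto $v$. Follow this folding along the derivation, using the opposite rule of a pair for each backward step. The result is a derivation of $A(c)$ that spells $u$. So the node $(u,A)$ exists and derives $A(c)$. ∎

**Proof of Lemma 8.** We show that, for a constant $c$ depending on $H$ and all $n\ge1$,
$$\mathrm{cov}_H(n)\le cn\cdot\mathrm{cov}_{H'}(n),\qquad\mathrm{inc}_H(cn)\ge\mathrm{inc}_{H'}(n).$$
Since $\mathrm{inc}_H$ is nondecreasing, these inequalities transfer each of the three types.

Let $v$ be the track of a walk in $H$ with $1\le|v|\le n$. Each block of the walk lies in one Kempe chain, and consecutive blocks lie in adjacent chains. So $v'$ is the track of a walk in $H'$ of length less than $n$. Apply Lemma 5(2), with $d=n$, to a member $w\to v'$ of an optimal cover for $H'$. Each $w$ gives at most four tracks, one for each choice of first and last colour. Each has length at most $(n+2)(|w|+1)$. Adding the tracks of length zero proves the first inequality.

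For the second, fix a vertex $x$ of $H$ and a chain $L_0$ containing it. Let $L_0,\dots,L_t$ be a walk in $H'$ with $t\le n$. Starting at $x$, walk inside each $L_i$ with $i<t$ to a vertex of $L_{i+1}$, using between $1$ and $|V(H)|$ edges. If necessary, traverse one edge back and forth. Finish with one edge of $L_t$.

This walk has length at most $2|V(H)|n$, and the derivative of its track is the track of $L_0,\dots,L_t$. By Lemma 5(1), tracks with incompatible derivatives are incompatible. ∎

**Proof of Lemma 9.** *The test.* Explore $V(H)\times\mathbb Z_p$ from $(z_0,0)$. Move from $(x,i)$ to $(y,i\pm1)$ when $y$ is a neighbour of $x$ with colour $\gamma(i\pm1)$. Since $Z$ is straight, the colour of $y$ determines the sign. Thus $H$ is aligned exactly when no reachable pair $(x,i)$ has a neighbour of $x$ with colour outside $\{\gamma(i-1),\gamma(i+1)\}$. This takes polynomial time.

*Covers in the aligned case.* Every walk in $H$ is a suffix of a walk from $z_0$. Its track is therefore $\gamma\circ g$ for a profile $g$ of the same length. By periodicity, we may assume that $g$ starts in $\{0,\dots,p-1\}$. If $u\to g$, then $\gamma\circ u\to\gamma\circ g$. Applying Lemma 6 at each of the $p$ starting heights gives $\mathrm{cov}_H(n)\le2^{O(\sqrt n)}$.

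*An invariant.* Fix a starting vertex $x$ of $H$. Let $\mathcal T$ be the infinite properly coloured tree, over the colours of $H$, in which each vertex has exactly one neighbour of every other colour. Choose a root with the colour of $x$. Every track starting with this colour is traced by a unique walk from the root, called its *lift*.

If $f$ folds $u$ onto $v$, uniqueness shows that the lift of $u$ is the lift of $v$ composed with $f$. The two lifts therefore discover the same vertices of $\mathcal T$ in the same order. So tracks with different discovery sequences are incompatible.

Fix a walk $y$ from $x$ to $z_0$, and let its lift end at $t_0$. There is a two-way infinite walk $(t_i)_{i\in\mathbb Z}$ in $\mathcal T$ in which $t_i$ has colour $\gamma(i)$. It never backtracks, because $Z$ is straight, so the $t_i$ are distinct. We call it the *axis*.

*The lower bound $2^{\Omega(\sqrt n)}$.* Continue $y$ along $Z$ as follows. For $j=|y|+1,\dots,|y|+k$ in turn, make the lift visit $t_j$ and $t_{-j}$, in either order, and return to $t_0$. The lift of $y$ contains none of these vertices. The $2^k$ choices therefore give different discovery sequences. All these walks have length $O(k^2)$. As $x$ was arbitrary, $\mathrm{inc}_H(n)\ge2^{\Omega(\sqrt n)}$. This completes the aligned case.

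*The lower bound $2^{\Omega(n)}$.* Suppose that $H$ is not aligned, and take a shortest walk $w$ from $z_0$ that witnesses this. Lifted from $t_0$, it stays on the axis until its last step, which leaves the axis from some $t_a$. By periodicity, its lift from $t_{ip}$ contains exactly one vertex $o_i$ off the axis, and $o_i$ is adjacent to $t_{ip+a}$. The $o_i$ are distinct because $\mathcal T$ is a tree.

Continue $y$ by $k$ forward laps of $Z$. After each lap, either do nothing or traverse $w$ and retrace it. Unless $o_i$ lies on the lift of $y$, it is discovered exactly when $w$ is inserted after lap $i$. This gives at least $2^{k-|y|-1}$ pairwise incompatible tracks of length $O(k)$. As $x$ was arbitrary, $H$ is exponential. ∎

**Proof of Theorem 3.** A coloured graph with no edge is a single vertex, which is polynomial. In step 2 of Algorithm 1, the three chains meet in a vertex and have distinct colours, so they form a straight triangle. In step 3, the cycle is aligned with itself. Thus every answer of the algorithm is correct by Lemmas 7, 8 and 9. It remains to bound the running time.

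Suppose that the algorithm reaches step 4. Every vertex of $H$ has neighbours of at most two colours, so it lies in at most two Kempe chains. Let $b$ be the number of vertices that lie in exactly two. Each edge of $H'$ is witnessed by such a vertex, and each such vertex witnesses only one edge. These vertices have degree at least two, so
$$|E(H')|\le b\le\tfrac12\sum_x\deg(x)=|E(H)|.$$
Equality in the second inequality would force every vertex to have exactly two neighbours, of different colours. Then $H$ would be a straight cycle, which step 3 has excluded.

So each execution of step 4 decreases the number of edges, and there are at most $|E(H_P)|$ executions. The derivative in step 2 has at most $|E(H_P)|$ vertices. Renaming the colours by small integers after each derivative keeps all graphs of polynomial size. The algorithm therefore terminates in polynomial time, and one of the three cases always holds. ∎
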